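# Gaussian Inputs Are the Worst Case: The Sharp Spectrum of Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank attention methods rely on the decay of the singular values of the softmax matrix. We determine how slow this decay can be. Our main result is an exact inequality: among all queries, keys and row and column normalisations, Gaussian inputs maximise every Gaussian-weighted Schatten $p$-norm with $p<1$, relative to the operator norm. The constant is explicit and optimal in every dimension and for every pair of weights. We deduce a formula for the worst-case numerical rank of attention with bounded inputs. It is accurate to a factor polynomial in the dimension alone, at every temperature and precision, and it extends to anisotropic inputs. In particular, asymmetry and softmax normalisation, for which existing analyses pay exponential factors, make attention essentially no harder to approximate than a symmetric kernel matrix. When the dimension and the logits are proportional to $\log n$, we obtain the exact rank exponent, and weighted coresets of the corresponding size.

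## 1 Introduction

Attention [31] compares each of $n$ queries with each of $n$ keys, so its cost is quadratic in the sequence length. Many fast alternatives, including Linformer [32], Performer [5] and Nyströmformer [33], replace the softmax matrix with a matrix of low rank. All such methods are limited by the rank that a softmax matrix requires.

This rank depends on the dimension $d$, the accuracy $\varepsilon$ and the logit scale $\rho=\beta R_QR_K$, where $\beta$ is the scale factor and $R_Q,R_K$ bound the query and key norms. Alman and Song [1] bound it by polynomial approximation. The WildCat method of Schröder and Mackey [28] instead views attention as an off-diagonal block of a symmetric kernel matrix and applies a Nyström approximation. Their reduction loses two exponential factors, one for the normalisation and one for the passage from keys to queries. They reduce the loss by tuning a rescaling $(q,k)\mapsto(\tau q,k/\tau)$.

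Is any of this loss necessary? Matching bounds for related compression problems are available when $d$ and $\varepsilon$ are fixed [29] and when $d$ is much larger than $\rho$ [4, 21]. They leave open the regime in which the guarantee of [28] is parametrised, where $d$, $\rho$ and $\log(1/\varepsilon)$ are all proportional to $\log n$. There, even a factor $2^d$ changes the exponent of $n$.

We show that the loss is unnecessary by solving the underlying extremal problem exactly. Our contributions are as follows.

1. We prove a Schatten norm inequality for all diagonal scalings of the exponential kernel, with the optimal constant and Gaussian extremisers (Thm. 1).
2. We give an explicit bound on the numerical rank for queries and keys in any pair of ellipsoids. For balls, symmetric positive semidefinite matrices attain it up to a factor $(2d)^{O(1)}$, uniformly in $\rho$ and $\varepsilon$ (Thm. 2).
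3. We find the exact rank exponent of $n\times n$ softmax matrices in the proportional regime (Cor. 1).
4. We convert the spectral bound into positively weighted coresets with entrywise guarantees (Cor. 2). These have sublinear size for parameters at which the bounds of [21, 28] are vacuous.

**Notation.** We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, $\|A\|_{\rm op}=\sigma_1(A)$, and $\|A\|_p=(\sum_j\sigma_j(A)^p)^{1/p}$ for $p>0$. The numerical rank is
$$\operatorname{rank}_\varepsilon(A)=\#\{j:\sigma_j(A)>\varepsilon\|A\|_{\rm op}\}.$$
The index $c$ runs over the $d$ coordinates, and scalar functions act on vectors coordinatewise. We set $x_+=\max(x,0)$ and $\operatorname{Ent}(x)=-x\log x-(1-x)\log(1-x)$.

## 2 Gaussian Extremality of Attention

### 2.1 Invariance under shifts, linear maps and rescaling

**Definition 1 (Attention matrix).** An *attention matrix* on finitely many points $q_i,k_j\in\mathbb R^d$ is a matrix $A_{ij}=x_i\,e^{\langle q_i,k_j\rangle}\,y_j$ with arbitrary $x_i,y_j>0$.

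After absorbing $\beta$ into the queries, this class contains unnormalised attention, the row-normalised softmax matrix, softmax with key biases, and doubly stochastic attention. It is unchanged by translating the queries or the keys, and by $(q,k)\mapsto(Lq,L^{-\top}k)$ for invertible $L$.

Suppose that the queries and keys lie in ellipsoids $\{\bar q+Lx:|x|\le1\}$ and $\{\bar k+L'x:|x|\le1\}$. We call the nonzero singular values $\boldsymbol\rho=(\rho_1\ge\dots\ge\rho_d)$ of $\beta L^\top L'$ the *interaction spectrum*, reducing $d$ if necessary. By the invariances above, we may assume that all points lie in
$$\mathcal E_{\boldsymbol\rho}=\Big\{x:\sum_c x_c^2/\rho_c\le1\Big\}.$$
For balls, every $\rho_c$ equals $\rho=\beta R_QR_K$.

Allowing arbitrary scalings does not change the worst case.

**Lemma 1 (Softmax matrices suffice).** For every attention matrix $A$ and $\varepsilon\in(0,1)$, some row-normalised softmax matrix $P$ on the same points, with repetitions, has $\operatorname{rank}_\varepsilon(P)\ge\operatorname{rank}_\varepsilon(A)$.

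*Proof.* Repeat key $j$ a total of $n_j=\lceil Ty_j^2\rceil$ times, and put $Z_i=\sum_jn_je^{\langle q_i,k_j\rangle}$. Repeat query $i$ a total of $m_i=\lceil Tx_i^2Z_i^2\rceil$ times. The softmax matrix then has the same nonzero singular values as $(\sqrt{m_i}\,Z_i^{-1}e^{\langle q_i,k_j\rangle}\sqrt{n_j})_{ij}$. Divided by $T$, this matrix tends to $A$ as $T\to\infty$, and $\operatorname{rank}_\varepsilon$ is lower semicontinuous. ∎

### 2.2 The Gaussian attention operator

For $s\in(0,\infty)^d$, let $\mathcal L_s=\frac12\sum_cs_c(x_c^2-\partial_c^2)$ be the harmonic oscillator. By Mehler's formula [30], $e^{-\mathcal L_s}$ has kernel
$$m_s(x,y)=\prod_c(2\pi\sinh s_c)^{-1/2}\exp\Big(-\frac{(x_c^2+y_c^2)\cosh s_c-2x_cy_c}{2\sinh s_c}\Big).\tag{1}$$
Its eigenfunctions are the Hermite functions, with eigenvalues $\exp(-\sum_cs_c(j_c+\frac12))$ for $j\in\mathbb N_0^d$. The substitution $x=q\sqrt{\sinh s}$ makes it unitarily equivalent to the operator on $L^2(\mathbb R^d)$ with kernel
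$$\mathcal G_s(q,k)=(2\pi)^{-d/2}\exp\Big(\langle q,k\rangle-\frac12\sum_c(q_c^2+k_c^2)\cosh s_c\Big).$$
This is a continuous attention matrix. Up to a constant and a change of measure, it is softmax attention over Gaussian keys, evaluated at Gaussian queries. Its norms are
$$\|\mathcal G_s\|_{\rm op}=\prod_ce^{-s_c/2},\qquad\|\mathcal G_s\|_p=\prod_c\big(2\sinh(ps_c/2)\big)^{-1/p}.\tag{2}$$

For $p\in(0,1]$ and a scalar $s>0$, define $s^\circ$, $\lambda$ and $C_p(\lambda)$ by
$$\sinh s^\circ=\sinh s\,\tanh\frac{ps}2,\qquad\lambda=\cosh s-\cosh s^\circ,\qquad C_p(\lambda)=\frac{e^{s^\circ/2}}{(2\sinh(ps/2))^{1/p}}.\tag{3}$$
When $p<1$, every $\lambda>0$ arises in this way. Indeed, $\lambda\to0$ as $s\to0$, and $\lambda\ge2\sinh(s)/(e^{ps}+1)-1\to\infty$ as $s\to\infty$. Lem. 5 will show that $C_p$ depends on $s$ only through $\lambda$.

**Theorem 1 (Gaussian extremality).** Let $0<p<1$. Let $\Lambda,\Gamma$ be positive definite, and let $\lambda_1^2,\dots,\lambda_d^2$ be the eigenvalues of $\Lambda\Gamma$, with $\lambda_c>0$. Every attention matrix $A$, on arbitrary points of $\mathbb R^d$, satisfies
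$$\Big\|\big(e^{-q_i^\top\Lambda q_i/2}\,A_{ij}\,e^{-k_j^\top\Gamma k_j/2}\big)_{ij}\Big\|_p\le\|A\|_{\rm op}\prod_cC_p(\lambda_c).$$
The constant cannot be decreased. In coordinates where $\Lambda=\Gamma=\operatorname{diag}(\lambda)$, the operator $\mathcal G_{s^\circ}$ gives equality.

The difficulty is that the row and column scalings are unrelated. For a positive semidefinite matrix, the diagonal controls the sum of the singular values. An attention matrix has no distinguished diagonal, and we know only its operator norm. We first construct a substitute for the trace and then show that it controls the whole spectrum.

### 2.3 Symmetrisation via geometric means

Let $\varphi_q(x)=(2/\pi)^{d/4}e^{-|x-q|^2}$. Then $\varphi_q^2$ is the density of $\mathcal N(q,I/4)$, and $\int\varphi_q\varphi_k=e^{-|q-k|^2/2}$. For positive weights $a=(a_i)$ and $b=(b_j)$, define the *overlap*
$$F(a,b)=\int\Big(\sum_ia_i\varphi_{q_i}^2\Big)^{1/2}\Big(\sum_jb_j\varphi_{k_j}^2\Big)^{1/2}.$$
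If the queries and keys and their weights coincide, this is the trace $\sum_ia_i$ of the matrix in the next lemma, which is proved in App. A.

**Lemma 2 (Overlap bound).** Let $A_{ij}=\sqrt{a_ib_j}\,e^{-|q_i-k_j|^2/2}$ and $t\in(0,1)^d$. Set $a_i'=a_ie^{-\sum_c(1-t_c)q_{ic}^2}$ and $b_j'=b_je^{-\sum_c(1-t_c)k_{jc}^2}$. Then
$$F(a',b')\le\|A\|_{\rm op}\prod_c(1-t_c^2)^{-1/2}.$$

### 2.4 Factorisation via the harmonic oscillator

The rescaling of [28] moves a scalar between the queries and the keys. We move an entire positive function between their features. The following comparison principle, proved in App. B, shows that doing so does not increase the Schatten norms of the operator between them.

**Lemma 3 (Spectral comparison).** Let $\tau\in(0,\infty)^d$. Suppose that $S,S':\mathbb R^d\to\mathbb R$ are Lipschitz and that
$$S(z)-S'(z')\le\sum_c\frac{(z_c-z_c')^2}{2\tau_c}\quad\text{for all }z,z'.$$
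Then the operator $M$ with kernel $e^{S(z)}m_\tau(z,z')e^{-S'(z')}$ satisfies $\|M\|_{p'}\le\|m_\tau\|_{p'}$ for every $p'>0$.

In App. C we split $m_s=m_{ps/2}\,m_{(1-p)s}\,m_{ps/2}$ and apply Lem. 3 to the middle factor. This gives the next bound.

**Lemma 4 (Schatten bound).** Let $0<p<1$ and $s\in(0,\infty)^d$, and put $\theta=\cosh s-1-\sinh s^\circ$. For any positive weights $a',b'$, the matrix
$$B_{ij}=\sqrt{a_i'b_j'}\,\exp\Big(-\frac12|q_i-k_j|^2-\frac12\sum_c\theta_c(q_{ic}^2+k_{jc}^2)\Big)$$
satisfies
$$\|B\|_p\le F(a',b')\prod_c\sqrt{2\sinh s_c^\circ}\,\big(2\sinh(ps_c/2)\big)^{-1/p}.$$

### 2.5 Summary of the argument

*Proof of Thm. 1.* Take a singular value decomposition $\Lambda^{1/2}\Gamma^{1/2}=U\operatorname{diag}(\lambda)V^\top$. The maps
$$q\mapsto\operatorname{diag}(\lambda)^{-1/2}U^\top\Lambda^{1/2}q,\qquad k\mapsto\operatorname{diag}(\lambda)^{-1/2}V^\top\Gamma^{1/2}k$$
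preserve $\langle q,k\rangle$ and turn both quadratic forms into $\operatorname{diag}(\lambda)$. In these coordinates, write $A$ in the form of Lem. 2. Choose $s_c$ corresponding to $\lambda_c$ in (3), and put $t=e^{-s^\circ}$.

Since $1-t+\theta=\lambda$, the matrix $B$ of Lem. 4 is the weighted matrix in the theorem. Since $2\sinh(s^\circ)/(1-t^2)=e^{s^\circ}$, Lems. 2 and 4 give $\|B\|_p\le\|A\|_{\rm op}\prod_cC_p(\lambda_c)$.

Weighting $\mathcal G_{s^\circ}$ produces exactly $\mathcal G_s$, so (2) gives equality for this operator. Now restrict both kernels to increasingly large and fine grids. The associated step functions converge in $L^2$, so each singular value converges. By Fatou's lemma, no smaller constant holds for finite matrices. ∎

## 3 Approximation Guarantees

We now turn Thm. 1 into a rank bound. For $\ell\ge0$ and $v>0$, define
$$H(\ell)=(1+\ell)\log(1+\ell)-\ell\log\ell,\qquad\Psi(\ell,v)=\int_0^\ell\operatorname{arsinh}\frac{y+1/2}{v}\,dy.$$
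Informally, a coordinate with variance $v$ and mean Hermite degree $\ell$ contributes $H(\ell)$ to the logarithm of the rank and $\Psi(\ell,v)$ to the logarithm of the precision. For $\varepsilon\in(0,1]$, set
$$\log N(\boldsymbol\rho,\varepsilon)=\sup\Big\{\sum_cH(\ell_c)-\Big(\sum_c\Psi(\ell_c,v_c)-\log\frac1\varepsilon\Big)_+\;:\;\sum_c\frac{v_c}{\rho_c}\le1\Big\}.\tag{4}$$
The next lemma, proved in App. D, identifies this allocation problem as the dual of Thm. 1.

**Lemma 5 (Variational form).**

1. The function $H-p\Psi$ is jointly concave for every $p\in[0,1]$.
2. For the parameters in (3), $p\log C_p(\lambda)=\max_{\ell,v}[H-p\Psi-p\lambda v]$. The maximum is attained at $\ell=1/(e^{ps}-1)$ and $v=1/(2\sinh s^\circ)$.
3. We have $\log N(\boldsymbol\rho,\varepsilon)=\inf_{0<p<1,\,\lambda>0}\;p\,\big[\log\frac1\varepsilon+\lambda+\sum_c\log C_p(\lambda/\rho_c)\big]$.
4. If $\alpha\ge1$ and $N=N(\boldsymbol\rho,\varepsilon)$, then $N(\boldsymbol\rho,\varepsilon/\alpha)\le\alpha N$ and $N(\alpha\boldsymbol\rho,\varepsilon)\le\min(\alpha^dN,N^\alpha)$.

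**Theorem 2 (Rank of attention).** Every attention matrix on points of $\mathcal E_{\boldsymbol\rho}$ satisfies
$$\operatorname{rank}_\varepsilon(A)\le\sum_j\min\Big(1,\frac{\sigma_j(A)}{\varepsilon\|A\|_{\rm op}}\Big)\le N(\boldsymbol\rho,\varepsilon).\tag{5}$$
Conversely, suppose that $\varepsilon\le1/2$ and that $\boldsymbol\rho$ takes $J$ distinct values. Then some symmetric positive semidefinite attention matrix on $\mathcal E_{\boldsymbol\rho}$, and also some softmax matrix, has
$$\operatorname{rank}_\varepsilon\ge(2d)^{-CJ}\,N(\boldsymbol\rho,\varepsilon),$$
where $C$ is an absolute constant.

*Proof of (5).* Apply Thm. 1 with $\Lambda=\Gamma=\operatorname{diag}(\lambda/\rho_c)$. On $\mathcal E_{\boldsymbol\rho}$ each weight is at least $e^{-\lambda/2}$, so
$$\|A\|_p\le e^\lambda\|A\|_{\rm op}\prod_cC_p(\lambda/\rho_c).$$
Now use $\min(1,x)\le x^p$ and Lem. 5(3). The converse is proved in App. E. ∎

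**Isotropic inputs.** For balls we have $J=1$, and concavity makes the optimal allocation uniform. Hence
$$N=\max_{\ell\ge0}\;e^{dH(\ell)}\min\big(1,\;e^{-d\Psi(\ell,\rho/d)}/\varepsilon\big).\tag{6}$$
Let $t\in(0,1)$ solve $t/(1-t^2)=\rho/d$. Taking $p=1$ and $e^{-s^\circ}=t$ in (3) gives $\lambda=1-t$ and $C_1(\lambda)=(1-t^2)^{-1/2}$. By Lem. 5(2),
$$\kappa:=\max_\ell e^{d(H(\ell)-\Psi(\ell,\rho/d))}=(1-t^2)^{-d/2}e^{(1-t)\rho},\qquad\kappa\le N\le\kappa/\varepsilon.\tag{7}$$

The worst-case spectrum therefore has three phases. It is flat up to index about $\kappa$. It then decays like $\kappa/j$. Beyond the maximiser in (7), it follows the curve $(j,\sigma_j/\sigma_1)=(e^{dH},e^{-d\Psi})$.

Formula (6) connects the two familiar limits. It tends to $e^\rho/\varepsilon$ as $d\to\infty$, and it has order $(\rho\log\frac1\varepsilon)^{d/2}$ for fixed $d$ and $1\le\log\frac1\varepsilon\le\rho$.

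**Anisotropic inputs.** For a general spectrum, round each $\rho_c$ down to a power of $1+\eta$ and apply Lem. 5(4). This shows that the worst-case rank is $N^{1-o(1)}$ whenever $\log N\gg\log(2d)\log(2\rho_1/\rho_d)$.

The next corollary, proved in App. F, uses the growth parameters of [28] and prescribes the sequence length.

**Corollary 1 (Exact rank exponent).** Fix $\gamma,\delta,a>0$, and let $d=\lceil\delta\log n\rceil$. Among $n\times n$ softmax matrices with $\beta R_QR_K\le\gamma\log n$, the largest value of $\operatorname{rank}_{n^{-a}}$ is $n^{\min(1,E)+o(1)}$, where
$$E=\max_{x\ge0}\Big[(x+\delta)\operatorname{Ent}\Big(\frac x{x+\delta}\Big)-\Big(\int_0^x\operatorname{arsinh}\frac{y+\delta/2}\gamma\,dy-a\Big)_+\Big].$$

Because (5) holds for every weighting of the queries, it also yields entrywise guarantees. We prove the following in App. G.

**Corollary 2 (Weighted coresets).** Let $m$ queries and any number of keys lie in $\mathcal E_{\boldsymbol\rho}$, with values in $[-1,1]^{d_v}$. There is a positively weighted subset of at most $100(d_v+1)N(\boldsymbol\rho,\varepsilon)$ key-value pairs whose attention output has entrywise error at most
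$$46\,\varepsilon\sqrt{\log(m(d_v+1))}.$$
A subset of the same size can serve every query in $\mathcal E_{\boldsymbol\rho}$, if $m$ is replaced by $(1+2\rho_1/\varepsilon)^d$ and $2\varepsilon$ is added to the error.

**Table 1: Exponents of $n$ in the coreset size sufficient for error $n^{-a}$.** Exponents of at least $1$ are vacuous. The last column is also the exact rank exponent of Cor. 1. The bound of [28] comes with a fast construction, whereas Cor. 2 is an existence statement.

| $(\gamma,\delta,a)$ | WildCat [28] | Liberty et al. [21] | This work |
|---|---|---|---|
| $(0.1,\,0.2,\,0.5)$ | 0.48 | 0.60 | 0.34 |
| $(0.5,\,1,\,0.5)$ | 2.06 | 1.00 | 0.88 |
| $(1,\,0.5,\,0.5)$ | 1.62 | 1.50 | 0.88 |

### 3.1 Additional related work

The closest result on rank is that of Sui, Zhang and Tang [29]. They measure error in the largest row $\ell_1$ norm and obtain the order $\rho^{d/2}$ for fixed $d$ and $\varepsilon$. We measure error relative to the operator norm, as do KDEformer [34] and HyperAttention [15].

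Liberty, Andoni and Kleiner [21] construct coresets of size $\sqrt d\,e^{\rho+o(\rho)}/\varepsilon$, with refinements by Cohen [6]. Chen et al. [4] obtain nearly tight streaming space bounds in two temperature regimes in high dimension. They combine exact low moments with discrepancy, and they use Gaussian keys and Hermite expansions for lower bounds. Both ideas have counterparts in Apps. E and G. Eigenvalue bounds for symmetric Gaussian kernel matrices appear in [2, 3].

Thm. 1 resembles Lieb's theorem on Gaussian maximisers [22]. There the kernel is fixed and the input function varies. Here the measures defining the operator vary.

Several steps of our proof adapt known ideas. The features $\varphi_q$ are a form of the positive features of [5]. Bounding a trace norm by an overlap of densities is the fidelity inequality of Fuchs and Caves [12]. Entrywise geometric means of positive kernels were studied by Kingman [19] and by Karlin and Ost [18]. Lem. 3 applies the weighted energy method of Gaffney, Davies and Grigor'yan [7, 13, 14] to exterior powers. The minimax step in App. G follows the use of semidefinite duality in discrepancy theory [25].

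## 4 Conclusions

We proved an exact Schatten norm inequality for attention matrices and derived their worst-case numerical rank from it. Symmetric kernel matrices already exhibit the worst case, so the exponential penalties in existing reductions are not a property of softmax attention itself.

Several limitations remain. Our results are structural, and we give no algorithm that attains the sharp rank in time proportional to $nN$. Outside the proportional regime, the softmax examples may need very long sequences. The lower bound concerns rank, and we make no optimality claim for Cor. 2. Finally, our constants are exact only for quadratic weights. We do not know whether symmetric matrices remain extremal on every convex domain.

## A Proof of Lem. 2: Overlap bound

Put $f_Q=\sum_ia_i\varphi_{q_i}^2$ and $f_K=\sum_jb_j\varphi_{k_j}^2$. Define
$$T_Q(x,y)=\sum_ia_i\varphi_{q_i}(x)\varphi_{q_i}(y)=e^{-|x-y|^2/2}f_Q\Big(\frac{x+y}2\Big),$$
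and define $T_K$ in the same way.

**The geometric mean is bounded.** By the Perron–Frobenius theorem [17], there are positive vectors $\xi,\zeta$ with $A\xi=\|A\|_{\rm op}\zeta$ and $A^\top\zeta=\|A\|_{\rm op}\xi$. The positive functions
$$g_K=\sum_j\sqrt{b_j}\,\xi_j\varphi_{k_j},\qquad g_Q=\sum_i\sqrt{a_i}\,\zeta_i\varphi_{q_i}$$
satisfy $T_Qg_K=\|A\|_{\rm op}g_Q$ and $T_Kg_Q=\|A\|_{\rm op}g_K$. For any $h\ge0$ with $\int h^2=1$, Cauchy–Schwarz gives
$$\iint h(x)h(y)\sqrt{T_Q(x,y)T_K(x,y)}\le\Big(\iint h(x)^2T_Q\frac{g_K(y)}{g_Q(x)}\Big)^{1/2}\Big(\iint h(y)^2T_K\frac{g_Q(x)}{g_K(y)}\Big)^{1/2}=\|A\|_{\rm op}.$$

**A Gaussian test function.** Let $w=(1-t)/(1+t)$ and $h(x)=\prod_c(2w_c/\pi)^{1/4}e^{-w_cx_c^2}$. Change variables to $z=(x+y)/2$ and $x-y$, and integrate out the latter. This gives
$$\prod_c\Big(\frac{4w_c}{1+w_c}\Big)^{1/2}\int e^{-2\sum_cw_cz_c^2}\sqrt{f_Q(z)f_K(z)}\,dz\le\|A\|_{\rm op}.\tag{8}$$

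**Moving the weight to the points.** Let $\mathsf R$ be the Markov operator on densities induced by $z\mapsto(z+\sqrt w\,Z/2)/(1+w)$, where $Z\sim\mathcal N(0,I)$. Completing the square and using $2w/(1+w)=1-t$, we find
$$e^{-2\sum_cw_cz_c^2}\varphi_q(z)^2=\prod_c(1+w_c)^{-1/2}\;e^{-\sum_c(1-t_c)q_c^2}\;(\mathsf R\varphi_q^2)(z).$$
Let $f_Q',f_K'$ be the mixtures with weights $a',b'$. Since $4w/(1+w)^2=1-t^2$, the left side of (8) equals
$$\prod_c(1-t_c^2)^{1/2}\int\sqrt{(\mathsf Rf_Q')(\mathsf Rf_K')}.$$
By Cauchy–Schwarz, the integrand is at least $\mathsf R\sqrt{f_Q'f_K'}$, whose integral is $F(a',b')$. ∎

## B Proof of Lem. 3: Spectral comparison

In each coordinate, the exponent in (1) equals
$$-\tfrac14\coth(\tau/2)(z-z')^2-\tfrac14\tanh(\tau/2)(z+z')^2.$$
Since $\frac14\coth(\tau/2)>1/(2\tau)$, the kernel of $M$ is dominated by a nondegenerate Gaussian. Hence $M$ is Hilbert–Schmidt.

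Let $E_r$ be the sum of the $r$ smallest eigenvalues of $\mathcal L_\tau$. We will show that
$$\sigma_1(M)\cdots\sigma_r(M)\le e^{-E_r}=\sigma_1(m_\tau)\cdots\sigma_r(m_\tau)\quad\text{for all }r.\tag{9}$$
Such weak log-majorisation implies the corresponding inequality between sums of $p'$-th powers for every $p'>0$ [26], which is the claim. The left side of (9) is the norm of $M^{\otimes r}$ on the antisymmetric functions on $(\mathbb R^d)^r$.

**Interpolating the weights.** Set $\phi_0=S'$ and
$$\phi_t(z)=\min_y\Big[S'(y)+\sum_c\frac{(z_c-y_c)^2}{2t\tau_c}\Big].$$
By the Hopf–Lax theorem [10, §3.3], $\phi$ is Lipschitz in $(t,z)$ and satisfies $2\partial_t\phi+\sum_c\tau_c(\partial_c\phi)^2=0$ almost everywhere. The hypothesis says that $S\le\phi_1$. Put $\Phi_t(z^1,\dots,z^r)=\sum_i\phi_t(z^i)$.

**The energy estimate.** The sum of $r$ copies of $\mathcal L_\tau$ has the quadratic form
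$$\mathcal Q(f,g)=\frac12\sum_{i,c}\tau_c\int\big(\partial_{ic}f\,\partial_{ic}g+(z_c^i)^2fg\big).$$
Antisymmetrised products of distinct Hermite functions form an eigenbasis of the antisymmetric subspace. Therefore $\mathcal Q(f,f)\ge E_r\int f^2$ for antisymmetric $f$ (see, e.g., [20]).

Let $f_0$ be smooth, compactly supported and antisymmetric. Put $f_t=m_{t\tau}^{\otimes r}f_0$ and $I(t)=\int e^{2\Phi_t}f_t^2$. The function $f_t$ and its derivatives have Gaussian decay, while $\Phi_t$ grows at most linearly. Thus $I$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1]$, and we may integrate by parts. Using
$$\partial(e^{2\Phi}f)\,\partial f=(\partial(e^\Phi f))^2-(\partial\Phi)^2e^{2\Phi}f^2,$$
we obtain, for almost every $t$,
$$I'(t)=\int\Big(2\partial_t\Phi+\sum_{i,c}\tau_c(\partial_{ic}\Phi)^2\Big)e^{2\Phi}f_t^2-2\mathcal Q(e^\Phi f_t,e^\Phi f_t)\le-2E_rI(t).$$
Here the first integrand vanishes, and $e^\Phi f_t$ is antisymmetric because $\Phi$ is symmetric. It follows that
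$$\|M^{\otimes r}(e^{\Phi_0}f_0)\|_{L^2}=\|e^{\sum_iS(z^i)}f_1\|_{L^2}\le I(1)^{1/2}\le e^{-E_r}\|e^{\Phi_0}f_0\|_{L^2}.$$
The functions $e^{\Phi_0}f_0$ are dense in the antisymmetric subspace, which proves (9). ∎

## C Proof of Lem. 4: Schatten bound

Put $\tau=(1-p)s$, $x_i=q_i\sqrt{\sinh s}$ and $y_j=k_j\sqrt{\sinh s}$. By (1) and (3),
$$m_{ps}(x_i,x_i)=\prod_c(2\pi\sinh ps_c)^{-1/2}e^{-q_{ic}^2\sinh s_c^\circ}.$$
Comparing with the formula for $m_s(x_i,y_j)$ gives
$$B_{ij}=\prod_c\Big(\frac{\sinh s_c}{\sinh ps_c}\Big)^{1/2}\cdot\frac{\sqrt{a_i'b_j'}\;m_s(x_i,y_j)}{\sqrt{m_{ps}(x_i,x_i)\,m_{ps}(y_j,y_j)}}.\tag{10}$$

**Choosing the weights.** Let $f_Q',f_K'$ be the mixtures with weights $a',b'$, and let $u=\sqrt{f_K'/f_Q'}$. Then
$$\int uf_Q'=\int u^{-1}f_K'=F(a',b').$$
The gradient of $\log u$ is twice the difference between a convex combination of keys and a convex combination of queries. Hence $\log u$ is Lipschitz.

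Define the vectors $\mu=\cosh(ps/2)/\sqrt{\sinh s}$ and $\eta=1-\sinh(ps)/\sinh s$. With $Z\sim\mathcal N(0,I)$, set
$$U(z)=\mathbb E\,u(\mu z+\sqrt\eta\,Z/2),\qquad V(z)=\mathbb E\big[u(\mu z+\sqrt\eta\,Z/2)^{-1}\big].$$
Both functions have Lipschitz logarithms. By Cauchy–Schwarz, $\sqrt{U(z)V(z')}$ is at least the integral of the geometric mean of the two Gaussian densities. That is,
$$\sqrt{U(z)V(z')}\ge\exp\Big(-\sum_c\frac{\mu_c^2(z_c-z_c')^2}{2\eta_c}\Big).$$
Moreover,
$$\frac\eta{\mu^2}=\frac{\sinh s-\sinh ps}{\cosh^2(ps/2)}\ge\frac{\tau\cosh ps}{\cosh^2(ps/2)}\ge\tau.$$
Lem. 3 therefore applies to $M(z,z')=m_\tau(z,z')/\sqrt{U(z)V(z')}$, with $S=-\frac12\log U$ and $S'=\frac12\log V$.

**The outer factors.** Let $X$ and $Y$ be the finite-rank operators on $L^2(\mathbb R^d)$ with rows
$$X_i(z)=m_{ps/2}(x_i,z)\sqrt{\frac{a_i'\,U(z)}{m_{ps}(x_i,x_i)}},\qquad Y_j(z)=m_{ps/2}(y_j,z)\sqrt{\frac{b_j'\,V(z)}{m_{ps}(y_j,y_j)}}.$$
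By the semigroup property, the last factor in (10) is $(XMY^*)_{ij}$.

The function $z\mapsto m_{ps/2}(x_i,z)^2/m_{ps}(x_i,x_i)$ is the Gaussian density with mean $x_i/\cosh(ps/2)$ and coordinate variances $\frac12\tanh(ps/2)$. Under this density, $\mu z$ has mean $q_i$ and coordinate variances $(1-\eta)/4$. Hence $\mu z+\sqrt\eta\,Z/2\sim\mathcal N(q_i,I/4)$, and
$$\|X\|_2^2=\sum_ia_i'\int u\,\varphi_{q_i}^2=F(a',b').$$
In the same way, $\|Y\|_2^2=F(a',b')$.

**Conclusion.** Hölder's inequality for Schatten norms holds for all positive exponents, by [16]. With $p'=p/(1-p)$, it combines with Lem. 3 and (2) to give
$$\|XMY^*\|_p\le\|X\|_2\|M\|_{p'}\|Y\|_2\le F(a',b')\prod_c\big(2\sinh(ps_c/2)\big)^{1-1/p}.$$
Finally, (3) implies $\sinh s/\sinh ps=2\sinh s^\circ/(2\sinh(ps/2))^2$. Substituting into (10) completes the proof. ∎

## D Proof of Lem. 5: Variational form

Write $\nu=\ell+\frac12$, $W=\sqrt{\nu^2+v^2}$ and $W_0=\sqrt{1/4+v^2}$. Integration gives
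$$\Psi(\ell,v)=\chi(\nu)-\chi(\tfrac12),\qquad\chi(\nu)=\nu\operatorname{arsinh}\frac\nu v-\sqrt{\nu^2+v^2}=\max_s\,(\nu s-v\cosh s).\tag{11}$$

**Part 1.** For $\ell>0$, put $\Delta=\nu^2-\frac14=W^2-W_0^2$. The Hessian of $\Psi-H$ is
$$\begin{pmatrix}\frac1W+\frac1\Delta&-\frac\nu{vW}\\[2pt]-\frac\nu{vW}&\frac1{v^2}\big(\frac{\nu^2}W-\frac1{4W_0}\big)\end{pmatrix}.$$
Its first entry is positive. Since $W\ge W_0\ge\frac12$, its determinant satisfies
$$\frac{4W_0\nu^2-\Delta-W}{4v^2W_0W\Delta}=\frac{4W_0-1-(W+W_0)^{-1}}{4v^2W_0W}\ge0.$$
Thus $H-\Psi$ is concave, and so is $H-p\Psi=(1-p)H+p(H-\Psi)$.

**Part 2.** At the stated point, $\nu=\frac12\coth(ps/2)$ and $\nu/v=\sinh s$. Therefore
$$H'=ps,\qquad\partial_\ell\Psi=s,\qquad\partial_v\Psi=-(W-W_0)/v=-\lambda.$$
The point is stationary and hence, by concavity, a maximiser. The value follows from $H=ps\nu-\log(2\sinh(ps/2))$ and $\Psi=s\nu-s^\circ/2-\lambda v$.

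**Part 3.** The objective in (4) equals
$$\min_{p\in[0,1]}\Big[p\log\tfrac1\varepsilon+\sum_c(H-p\Psi)(\ell_c,v_c)\Big].$$
The bracket is affine in $p$, which ranges over a compact interval, and concave in $(\ell,v)$. We may therefore exchange the supremum and the minimum [11]. The linear constraint in (4) is strictly feasible, so Lagrange duality [9] gives
$$\log N=\inf_{p\in[0,1],\,\mu\ge0}\Big\{p\log\tfrac1\varepsilon+\mu+\sum_c\sup_{\ell,v}\big[H-p\Psi-\mu v/\rho_c\big]\Big\}.$$
The expression in braces is convex in $(p,\mu)$, and by Part 2 it is finite on $(0,1)\times(0,\infty)$. Restricting to this open set does not change the infimum. Now set $\mu=p\lambda$.

**Part 4.** The first inequality is immediate from (4). If $(\ell,v)$ is feasible for $\alpha\boldsymbol\rho$, then $(\ell/\alpha,v/\alpha)$ is feasible for $\boldsymbol\rho$. Since $\operatorname{arsinh}(\alpha x)\le\alpha\operatorname{arsinh}x$, we have $\Psi(\ell/\alpha,v/\alpha)\le\Psi(\ell,v)$. Since $\ell H'(\ell)\le1$, we have $H(\ell)\le H(\ell/\alpha)+\log\alpha$. These facts give the bound $\alpha^dN$.

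The objective in (4) is concave and vanishes at $(0,v')$ for every $v'$. Letting $v'\to0$ shows that its value at $(\ell/\alpha,v/\alpha)$ is at least $1/\alpha$ times its value at $(\ell,v)$. This gives the bound $N^\alpha$. ∎

## E Proof of Thm. 2: Rank of attention

It remains to prove the converse. In this appendix, $D$ denotes a quantity between $1$ and $(2d)^{O(1)}$ that may grow from line to line.

### E.1 Random points in a shell

Fix $\rho>0$ and $\varepsilon\in(0,1]$. Let $N,t,\kappa$ be as in (6) and (7), and put $v=\rho/d$ and $s^\circ=\log(1/t)$. Let $g$ be the density of $\mathcal N(0,vI)$, and let
$$\Omega=\{q:\rho\le|q|^2\le\rho+v\}.$$
Then $g(\Omega)=\Pr(d\le\chi_d^2\le d+1)\ge1/D$. Consider the positive semidefinite attention kernel
$$\mathcal B(q,k)=\frac{e^{ds^\circ/2}\,\mathcal G_{s^\circ}(q,k)}{\sqrt{g(q)g(k)}}=(1-t^2)^{-d/2}e^{\langle q,k\rangle-t(|q|^2+|k|^2)/2}.$$
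A Gaussian integral gives $\int\mathcal B(q,k)g(k)\,dk=1$. Also, $(1-t)v=t/(1+t)\le\frac12$. Hence, for $q\in\Omega$ and $k$ drawn from $g$ conditioned on $\Omega$,
$$\kappa\le\mathcal B(q,q)\le2\kappa,\qquad\mathbb E\,\mathcal B(q,k)\le D.\tag{12}$$

**Lemma E.1 (Shell instance).** Draw $1\le n\le2N$ independent points from $g$ conditioned on $\Omega$. With probability at least $1/D$, the matrix of $\mathcal B$ on these points has at least $n/D$ eigenvalues of size at least $\varepsilon N/D$, and its entries sum to at most $DnN$.

*Proof.* Let $\ell$ attain (6). It is positive because $H'(0)=\infty$. Put $R=e^{dH(\ell)}$ and $\Psi=\Psi(\ell,v)$, so that $N\le R$ and $\varepsilon N\le Re^{-d\Psi}$.

*A projection.* Let $\Pi$ project onto the Hermite functions of total degree at most $j=\lfloor d\ell\rfloor$. The entropy bound for binomial coefficients [24, Ch. 10] gives
$$\operatorname{tr}\Pi=\binom{j+d}d\ge e^{dH(j/d)}/\sqrt{8d}.$$
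As $H$ is increasing and subadditive and $e^{dH(1/d)}\le e(d+1)$, we obtain $\operatorname{tr}\Pi\ge R/D$. With $b=\log(1+1/\ell)$ in every coordinate, we also have
$$\Pi(x,x)\le e^{bd(\ell+1/2)}m_b(x,x)=R\,\tilde g(x),$$
where $\tilde g$ is a centred isotropic Gaussian density. In particular, $\operatorname{tr}\Pi\le R$.

*Locating a shell.* We have $\Pr(\chi_d^2\le y)\le\sqrt y$ and $\Pr(\chi_d^2\ge y)\le d/y$. So at least half of $\int\Pi(x,x)\,dx$ comes from a range of $|x|^2$ whose endpoints have ratio at most $D$. By pigeonhole, some shell $\xi\le|x|^2\le\xi(1+1/d)$ contributes at least $R/D$.

Choose $s$ with $\sinh s=\xi/\rho$; it need not be related to $s^\circ$ by (3). The substitution $x=q\sqrt{\sinh s}$ maps this shell to $\Omega$. It turns $\Pi$ into a projection $\Pi'$ with $\mathcal G_s\succeq e^{-sd(\ell+1/2)}\Pi'$.

Put $T(q,k)=\Pi'(q,k)/\sqrt{g(q)g(k)}$. Among centred isotropic Gaussian densities, $g$ is the largest at $|q|^2=\rho$, and it varies by a factor $\sqrt e$ on $\Omega$. For independent points $q,k$ of the sample, it follows that
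$$T(q,q)\le2R,\qquad\mathbb E\,T(q,q)\ge R/D,\qquad\mathbb E\,T(q,k)^2\le\frac{\operatorname{tr}\Pi}{g(\Omega)^2}\le DR.\tag{13}$$

*Domination.* Let $\lambda=\cosh s-\cosh s^\circ$ and $\omega(q)=e^{\lambda(|q|^2-\rho)/2}$. As positive semidefinite kernels,
$$\mathcal B\succeq e^{ds^\circ/2+\lambda\rho-sd(\ell+1/2)}\,\omega T\omega\succeq e^{-d\Psi}\,\omega T\omega,$$
where the last step is (11). Since $\lambda\ge-\sinh s^\circ=-1/(2v)$, we have $\omega^2\ge e^{-1/2}$ on $\Omega$.

*Sampling.* Write $\mathbf T$ and $\mathbf B$ for the sampled matrices. The first two bounds in (13) give $\operatorname{tr}\mathbf T\ge nR/D$ with probability at least $1/D$. By (12), (13), $n\le2N\le2R$ and $\kappa\le N$,
$$\mathbb E\operatorname{tr}\mathbf T^2\le DnR^2,\qquad\mathbb E\sum_{i,j}\mathbf B_{ij}\le DnN.$$
By Markov's inequality, after enlarging $D$, all three estimates hold for the sample itself with probability at least $1/D$.

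The eigenvalues of $\mathbf T$ that are at least $\operatorname{tr}\mathbf T/(2n)$ carry at least half of its trace. By Cauchy–Schwarz, there are at least $(\operatorname{tr}\mathbf T)^2/(4\operatorname{tr}\mathbf T^2)\ge n/D$ of them. By domination, $\mathbf B$ has as many eigenvalues of size at least $Re^{-d\Psi}/D\ge\varepsilon N/D$. ∎

### E.2 Balls

**Lemma E.2 (Isotropic lower bound).** For every $\varepsilon\in(0,1)$, some positive semidefinite attention matrix on the ball of radius $\sqrt\rho$ has $\operatorname{rank}_\varepsilon\ge(1-\varepsilon)N/D$.

*Proof.* By Lem. 5(4), dividing $\rho$ by $1+1/d$ changes $N$ by a factor of at most $e$. It therefore suffices to use points of $\Omega$.

Apply Lem. E.1 at an accuracy $\varepsilon'\le1$, with $N'$ the corresponding value of (6) and $n=\lceil N'\rceil$. Let $r\ge n/D$ be the number of large eigenvalues it provides. By deleting at most $r/2$ indices, we can make every row sum at most $DN'$. The remaining principal submatrix has norm at most $DN'$. By interlacing, it keeps at least $r/2$ large eigenvalues. So for some $D_1=(2d)^{O(1)}$, it has
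$$\operatorname{rank}_{\varepsilon'/D_1}\ge N'/D.$$
If $\varepsilon\le1/D_1$, take $\varepsilon'=D_1\varepsilon$ and use $N'\ge N/D_1$.

If $\varepsilon>1/D_1$, then $N\le D_1\kappa$ by (7). By (12), the kernel
$$e^{-|q-k|^2/2}=\mathcal B(q,k)\big/\sqrt{\mathcal B(q,q)\mathcal B(k,k)}$$
has mean at most $D/\kappa$ on independent sample points. Put $\eta=(1-\varepsilon)/3$ and draw $\lceil\eta\kappa/(2D)\rceil$ points. For some outcome, at least half of the rows have off-diagonal sum at most $\eta$. Their principal submatrix has all eigenvalues in $[1-\eta,1+\eta]$, so it has full numerical rank. ∎

### E.3 Ellipsoids

Group the coordinates into $J$ blocks on which $\rho_c$ is constant, with sizes $d_1,\dots,d_J$. Choose a feasible point of (4) with value at least $\log N-1$. By concavity, we may take it to equal a constant $(\ell_j,v_j)$ on block $j$.

Split $\log(1/\varepsilon)=\sum_jL_j$ in proportion to the numbers $d_j\Psi(\ell_j,v_j)$, or arbitrarily if they all vanish. Let $N_j(\cdot)$ denote (6) for the ball of squared radius $d_jv_j$ in dimension $d_j$. Then
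$$N\le e\prod_jN_j(e^{-L_j}).$$
Set $\varepsilon_j=2^{-1/d}e^{-(L_j-1)_+}$. Since $\varepsilon\le\frac12$, we have $\prod_j\varepsilon_j\le\varepsilon$. We also have $1-\varepsilon_j\ge1/(2d)$ and $N_j(\varepsilon_j)\ge N_j(e^{-L_j})/e$.

Take the Kronecker product of the $J$ matrices supplied by Lem. E.2 at accuracies $\varepsilon_j$. It is a positive semidefinite attention matrix on the concatenated points. These lie in $\mathcal E_{\boldsymbol\rho}$ because $\sum_cv_c/\rho_c\le1$. Singular values multiply, so its numerical rank is at least $N/D^J$. Lem. 1 then gives the softmax matrix. ∎

## F Proof of Cor. 1: Exact rank exponent

Substituting $x=\delta\ell$ in (6) gives $N=n^{E+o(1)}$, so the upper bound follows from (5).

For the lower bound, apply Lem. E.1 with $\rho=\gamma\log n/(1+1/d)$, accuracy $\varepsilon'=n^{-a}\log^{C'}n$ for a large constant $C'$, and $n'=\min(n,\lceil N\rceil)$ points. By Lem. 5(4), we still have $N=n^{E+o(1)}$. Here $D$ is polylogarithmic in $n$, and $\rho/d=O(1)$.

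Moving $q$ radially within $\Omega$ changes $\mathcal B(q,k)$ by a factor $e^{O(\rho/d)}$. By rotation invariance, the conditional means of the off-diagonal row sums are therefore all within a constant factor of one number $\mu\le Dn'$. Every entry lies in $[0,2\kappa]$, and every diagonal entry is at least $\kappa$. By Chernoff's bounds [8], with probability at least $1-1/n$, all row sums are within a factor $O(\log n)$ of $\mu+\kappa\le DN$. For large $n$, this event intersects the event of Lem. E.1.

Repeat each point $\lfloor n/n'\rfloor$ or $\lceil n/n'\rceil$ times to obtain $n$ queries and $n$ keys. As in Lem. 1, the softmax matrix has the same nonzero singular values as a diagonal scaling of $\mathbf B$. The factors $e^{t|k|^2/2}$ and the multiplicities vary by $O(1)$, and the row sums vary by $O(\log^2n)$. Both scaling matrices thus have polylogarithmic condition number. For large enough $C'$, the softmax matrix has $\operatorname{rank}_{n^{-a}}\ge n'/D$. ∎

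## G Proof of Cor. 2: Weighted coresets

We use the partial colouring theorem of Lovett and Meka [23], with its tolerance sent to zero by compactness. It states the following. If $u_i\in\mathbb R^n$ and $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le n/16$, then some $x\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle x,u_i\rangle|\le c_i|u_i|$ for all $i$.

Put $n_0=100(d_v+1)N(\boldsymbol\rho,\varepsilon)$ and $L=\log(m(d_v+1))$. We may assume that $46\varepsilon\sqrt L<2$, since otherwise a single pair suffices.

Suppose that the current weighted set has $n>n_0$ pairs, and let $P$ be its softmax matrix. Set $\varepsilon'=\varepsilon n_0/n$. By Lem. 5(4),
$$N':=N(\boldsymbol\rho,\varepsilon')\le\frac n{100(d_v+1)}.$$
Let $Z_0=I$, and for $1\le b\le d_v$ let $Z_b$ be the diagonal matrix of the $b$-th value coordinates. Let $u_{ib}$ be row $i$ of $PZ_b$.

**A subspace for each query distribution.** Fix a distribution $\pi$ on the queries, and put $\nu=\pi P$. On the support of $\pi$, the matrix
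$$A=\operatorname{diag}(\pi)^{1/2}P\operatorname{diag}(\nu)^{-1/2}$$
is an attention matrix. It has norm $1$, by Jensen's inequality and $A\sqrt\nu=\sqrt\pi$. By (5), at most $N'$ singular values exceed $\varepsilon'$, and the squares of the others sum to at most $\varepsilon'^2N'$.

Consider the vectors $x$ that vanish wherever $\nu_j>100/n$ and for which every $\operatorname{diag}(\nu)^{1/2}Z_bx$ is orthogonal to the right singular vectors with singular value above $\varepsilon'$. They form a subspace of codimension at most $n/50$. Its orthogonal projection $X$ satisfies
$$\sum_{i,b}\pi_i\,u_{ib}^\top Xu_{ib}=\sum_b\big\|A\operatorname{diag}(\nu)^{1/2}Z_bX\big\|_2^2\le(d_v+1)\,\varepsilon'^2N'\,\frac{100}n\le\varepsilon'^2.$$

**One subspace for all queries.** By the minimax theorem, there is a matrix $0\preceq X\preceq I$ with $\operatorname{tr}X\ge0.98n$ and $u_{ib}^\top Xu_{ib}\le\varepsilon'^2$ for all $i,b$. Let $\mathcal V$ be the span of its eigenvectors with eigenvalue at least $\frac12$. Then $\mathcal V$ has codimension at most $0.04n$, and the projection of each $u_{ib}$ onto $\mathcal V$ has norm at most $\sqrt2\,\varepsilon'$.

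**Reducing the support.** Apply partial colouring to a basis of $\mathcal V^\perp$ with thresholds $0$, and to the projected rows with thresholds $4\sqrt L$. The hypothesis holds because $0.04n+1\le n/16$. We obtain $x\in\mathcal V$ with
$$|\langle x,u_{ib}\rangle|\le\eta:=4\sqrt{2L}\,\varepsilon'<1.$$
Replacing $x$ by $-x$ if necessary, at least $n/4$ coordinates equal $-1$.

Multiply the $j$-th weight by $1+x_j$. An output entry $O_{ib}$ becomes a convex combination $O_{ib}'$ of values, and
$$O_{ib}'-O_{ib}=\langle x,u_{ib}\rangle-\langle x,u_{i0}\rangle\,O_{ib}'.$$
The change is therefore at most $2\eta$.

Repeat until at most $n_0$ pairs remain. Each round keeps at most three quarters of the pairs, so the values of $\varepsilon'$ sum to at most $4\varepsilon$. The total error is at most $32\sqrt{2L}\,\varepsilon\le46\varepsilon\sqrt L$.

**All queries.** Apply this result to an $(\varepsilon/\rho_1)$-net of $\mathcal E_{\boldsymbol\rho}$ in its own norm. Such a net exists with at most $(1+2\rho_1/\varepsilon)^d$ points [27]. Along the segment from a query to its net point, the derivative of an output entry is the covariance of a value coordinate with a logit change of size at most $\varepsilon$. Thus the original and the compressed outputs each move by at most $\varepsilon$. ∎
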